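# The Computational Limit of the Oracle Property under the Compatibility Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The calibrated CCCP computes the oracle estimator of a sparse logistic model from two convex programs, under a design condition as weak as compatibility. With $q$ relevant covariates among $p$, its guarantee requires nonzero coefficients of order $q\sqrt{\log p/n}$. Best subset selection needs at most $\sqrt{q\log p/n}$. We ask whether a better efficient algorithm can close this gap.

We prove that, for low-degree polynomial methods, the exponent of $q$ cannot be lowered at all. For every $\epsilon>0$ we construct bounded designs with compatibility constant at least $1-o(1)$, and coefficients of size at least $q^{1-\epsilon}\sqrt{\log p/n}$, for which polynomials of degree $(\log p)^{1+c}$ can neither locate nor detect a set of relevant covariates. The bound is unconditional. It extends to all polynomial time selection and screening procedures if one explicit testing problem is as hard as the bound suggests. The same result holds for the linear model, whichever loss is used to fit it.

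**Keywords:** compatibility condition, oracle estimator, calibrated CCCP, logistic regression, computational–statistical gap, low-degree polynomials.

# Chapter 1. Introduction

## 1.1 Overview

Nonconvex penalties such as the SCAD and the MCP are meant to deliver the oracle estimator, the unpenalized fit on the true support, without a search over subsets. How weak can the design and the signal be before this becomes impossible?

Wang et al. [2013] introduced the calibrated CCCP for the linear model. Choi [2019] carried it to the logistic model and replaced the restricted eigenvalue condition by the weaker compatibility condition. Write $d^*$ for the smallest magnitude of a nonzero coefficient, and $\lambda_0=\sqrt{\log p/n}$. For a fixed compatibility constant, the tuning conditions of Choi [2019] amount to $d^*\gg q\lambda_0$.

The factor $q$ looks like a defect of a two-step algorithm, since more steps remove it under stronger design conditions. We show that under compatibility it is shared by all low-degree methods, up to $q^\epsilon$. For the models of Section 3.3 the picture is as follows.

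| Method | Signal strength | Outcome |
|---|---|---|
| Best subset selection | $d^*\ge C\sqrt q\,\lambda_0$ | finds the oracle estimator |
| Calibrated CCCP | $d^*\ge Cq\lambda_0$ | finds the oracle estimator |
| Any polynomial of degree $(\log p)^{1+c}$ | $d^*\ge q^{1-\epsilon}\lambda_0$ | can fail |

The first two rows use standard arguments (Proposition 1). The last row is our main result (Theorem 1). It holds on designs whose compatibility constant is asymptotically as good as that of an orthonormal design, so the usual LASSO bounds for prediction and $l_1$ estimation are intact.

We do not derive hardness from a standard complexity assumption. The passage from polynomials to all efficient algorithms is conditional, in the sense of Theorem 1(d).

## 1.2 Outline of the paper

Chapter 2 reviews the known upper and lower bounds. Chapter 3 contains the construction, the assumptions and the proofs. Chapter 4 lists what remains open. The results are asymptotic, and we report no experiments.

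# Chapter 2. Literature Review: Signal Strength and Computation

## 2.1 The compatibility condition

For a random vector $X\in\mathbb R^p$, let $\|\delta\|_\Sigma^2=\mathbb E(X^\top\delta)^2$. The compatibility constant of order $q$ [van de Geer, 2008], in the form used by Choi [2019], is

$$\kappa=\min_{|J|\le q}\ \min_{\delta\ne0,\ \|\delta_{J^c}\|_1\le3\|\delta_J\|_1}\frac{\sqrt q\,\|\delta\|_\Sigma}{\|\delta_J\|_1}.$$

The restricted eigenvalue has $\|\delta_J\|_2$ in place of $\|\delta_J\|_1/\sqrt q$, and can be much smaller [van de Geer and Bühlmann, 2009]. In particular, compatibility allows a set of far fewer than $q$ covariates to be nearly dependent.

## 2.2 Nonconvex penalized regression

Under a restricted eigenvalue condition, local linear approximation started from the LASSO reaches the oracle estimator when $d^*\gtrsim\sqrt q\lambda_0$ [Fan et al., 2014]. Under sparse eigenvalue conditions, multi-stage methods have oracle guarantees when $d^*\gtrsim\lambda_0$ [Zhang, 2013; Wang et al., 2014; Fan et al., 2018]. The last two papers contrast this with the factor $q$ in Wang et al. [2013]. None of these results applies under compatibility alone.

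## 2.3 Computational lower bounds

Worst-case hardness of sparse regression was proved by Zhang et al. [2014] and Foster et al. [2015]. Gao and Aragam [2025] transfer the first of these results to variable selection, and Lin et al. [2026] treat the dependence on the restricted condition number. Kelner et al. [2024] and Buhai et al. [2024] give low-degree evidence that prediction with $m$ relevant covariates can require about $m^2$ samples. They plant a sparse direction of very small variance, called a negative spike. These results allow ill-conditioned designs. We know of no earlier polynomial gap with $\kappa$ bounded away from zero.

Two informal observations show why a new construction is needed. First, a reduction that knows the noiseless response can decode it by basis pursuit when compatibility holds. This blocks the usual worst-case reductions.

Second, a negative spike on $m$ covariates stays hidden only up to about $m^2$ rows, while compatibility needs at least $q$ rows. Hence $m\gtrsim\sqrt q$. The LASSO can miss $m$ coefficients only if $md^*\lesssim q\lambda_0$, so this approach stops at $d^*\approx\sqrt q\lambda_0$. To reach $q^{1-\epsilon}\lambda_0$, we must hide a near dependence among only about $q^\epsilon$ covariates.

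## 2.4 Low-degree polynomials

Let $\mathbb P$ be a planted law and $\mathbb Q$ a null law. A low-degree lower bound says that $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|=o(\sqrt{\operatorname{Var}_{\mathbb Q}f})$ for all polynomials $f$ up to some degree. Such a bound at degree $(\log p)^{1+c}$ is standard evidence against polynomial time algorithms [Hopkins, 2018; Kunisky et al., 2019]. It does not prove such hardness, and the general conjecture that it should has counterexamples [Jia and Vijayaraghavan, 2026; Mao, 2026].

Our construction borrows several ideas.

- Its last layer is a negative spike, analyzed by a Hermite calculation as in Diakonikolas et al. [2017].
- Lemma 3 adapts the expander argument of Berinde et al. [2008].
- Planting a small nonexpanding set is an idea of Applebaum et al. [2010].
- Sharing a key through random subsets follows Dyer et al. [1995].
- The contraction in Lemma 7 is of Kesten–Stigum type [Kesten and Stigum, 1966].

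# Chapter 3. The computational limit for logistic model

## 3.1 Introduction

We observe $n$ independent copies $(\mathbf x_i,y_i)$ of $(X,Y)$, where

$$P(Y=1\mid X)=\frac{1}{1+\exp(-X^\top\beta^*)}.$$

Let $A_0$ be the support of $\beta^*$, let $q=|A_0|$, and let

$$\mathcal L(\beta)=\frac1n\sum_{i=1}^n\{\log(1+e^{\mathbf x_i^\top\beta})-y_i\mathbf x_i^\top\beta\}.$$

The oracle estimator $\hat\beta^{(o)}$ minimizes $\mathcal L$ over vectors supported on $A_0$.

Write the SCAD or MCP penalty, with fixed parameter $a>2$, as $\lambda|t|+J_\lambda(t)$. Then $J_\lambda'(t)=-\lambda\operatorname{sign}(t)$ for $|t|\ge a\lambda$, and $|J'_\lambda(t)|\le|t|$ for $|t|\le\lambda$. The calibrated CCCP computes the LASSO $\tilde\beta$ at level $\tau\lambda$ and then minimizes

$$\mathcal L(\beta)+\sum_jJ_\lambda'(\tilde\beta_j)\beta_j+\lambda\|\beta\|_1 .$$

## 3.2 The proposed construction

The design is built from a layered linear circuit. At each layer the sum of a few planted covariates nearly cancels, and the remainder spreads over many more coordinates. The coefficients that produce the cancellation are stored among random ones, at addresses determined by a secret key. Guessing a few planted covariates reveals many addresses, but the coefficients found there are masked by hidden signs.

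**Parameters.** Fix an integer $T\ge10$, put $G=2^T$, and let the integer $\theta$ tend to infinity. Constants may depend on $T$. Set

$$r=G\theta^G,\quad K=r^{5T},\quad\Delta=K^4,\quad m=G\Delta^3,\quad N_t=\Delta^{t+3},\quad q=\Delta^T,\quad n=q^5 .$$

Let $M$ and $H$ be the smallest powers of two above $\Delta^{1/4}(\log\Delta)^T$ and $q^5$, respectively. Put $\ell=1+2\log_2M$ and

$$\Lambda=\sqrt qM^T,\quad\eta=\frac{\Delta^2M^T}{\sqrt q},\quad d=\frac{q}{\Delta^6\sqrt n},\quad\nu=\frac{d\eta\sqrt{N_T}}{\Lambda K},\quad D=\Big\lfloor\frac K{\log^2q}\Big\rfloor .$$

Then

$$\ell=O(\log r),\qquad M^T=q^{1/4+o(1)},\qquad\eta\to0,\qquad n\nu^2=q\Delta^{-11/2}.\tag{3.1}$$

**Wires.** The nodes of a complete binary tree with $G$ leaves are called *types*. The leaves have level $0$ and the top node has level $T$. Each type of level $t$ carries $N_t$ *wires*. The $m$ wires of level $0$ are the *sources*, numbered $1,\dots,m$.

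Each wire below level $T$ has $\Delta$ *slots*. Thus each of the two types directly below a type of level $t$ has $N_t$ slots. The wires of the level $t$ type are the pairs of a perfect matching between these two sets of slots. The owners of the two slots are the *parents* of the wire.

A wire descends from at most $G$ sources, its *ancestors*. A source is its own ancestor. Each source has $\Delta^t$ descendants at level $t$, each reached by a unique path.

Each source $j$ has a set $L_j\subseteq[K]$. For a wire $u$, let $L_u$ be the intersection of $L_j$ over its ancestors. We fix these sets and the matchings so that Lemmas 1 and 7 hold. A random choice succeeds with probability $1-o(1)$.

**The gate.** Let

$$w=(1;\ 1,2,\dots,M/2;\ 1,2,\dots,M/2)\in\mathbb R^\ell,$$

where each of the two blocks lists powers of two. Let $\rho(2j)=(M-|j|)_+/M^2$ for integers $j$. For uniform $x\in\{\pm1\}^\ell$, the variable $w^\top x-x_1$ has law $\rho$.

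Given a sign $s$, draw $\Upsilon\sim\rho$. Then draw $x,x'\in\{\pm1\}^\ell$ independently and uniformly subject to $w^\top x=s+\Upsilon$ and $w^\top x'=s-\Upsilon$. Let $f_s$ be the density of $(x,x')$ with respect to the uniform law. We always have

$$w^\top x+w^\top x'=2s.\tag{3.2}$$

**Records.** Every wire $u$, of level $t$, has a *record* at each address $z\in\{0,1\}^{L_u}$.

- If $t<T$, the record contains a sign $g_{u,z}(e,a)$ for each child $e$ of $u$ and each $a\in[\ell]^{T-t}$.
- If $u=j$ is a source, it also contains $h_{j,z}(j')\in[H]$ for each source $j'\ne j$, written as $\log_2H$ signs.
- If $t=T$, the record is a vector in $\mathbb R^q$. These vectors are the columns of a matrix $\Phi$.

Under the null law $\mathbb Q$ all entries are independent. The signs are uniform, and $\Phi$ is standard Gaussian.

Under the planted law $\mathbb P$, draw a uniform key $\sigma\in\{0,1\}^K$. The record of $u$ at the address $\sigma_u=\sigma|_{L_u}$ is its *true record*, marked by a star. All other records are drawn independently as under $\mathbb Q$. The true records are drawn independently of $\sigma$, as follows.

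1. Give each wire $u$ of level $t\ge1$ an independent uniform $\phi_u\in\{\pm1\}^{[\ell]^{T-t}}$. For sources put $\phi_j\equiv1$.
2. For each wire $e$ of level $t\ge1$ with parents $u,v$, and each $a\in[\ell]^{T-t}$, independently draw $(x,x')$ from $f_{\phi_e(a)}$. Set $g_u^*(e,(a,i))=x_i\phi_u(a,i)$ and $g_v^*(e,(a,i))=x_i'\phi_v(a,i)$.
3. For each pair of sources, let $h_j^*(j')=h_{j'}^*(j)$ be an independent uniform value.
4. Draw $\gamma$ uniformly from $[-1,1]^q$. The rows $\Phi_i^*\in\mathbb R^{N_T}$ are independent standard Gaussian vectors conditioned on $N_T^{-1/2}\sum_e\Phi^*_{ie}\phi_e=\eta\gamma_i$.

**Two matrices.** Let $\mathcal C$ be the set of pairs $c=(j,z)$, with $j$ a source and $z$ one of its addresses. Under $\mathbb P$ put $S=\{(j,\sigma_j):j\le m\}$, and under $\mathbb Q$ put $S=\emptyset$. Let $F=\mathcal C\setminus S$.

A *socket* is a pair $(\{j,j'\},h)$ with $h\in[H]$. Column $(j,z)$ uses the $m-1$ sockets $(\{j,j'\},h_{j,z}(j'))$. The matrix $U$ has one row for each socket. Its column $(j,z)$ equals $\operatorname{sign}(j'-j)/\sqrt{m-1}$ at these sockets and is zero elsewhere. By step 3, $U\mathbf 1_S=0$.

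Next take orthonormal vectors $[u,z,a]$, indexed by a wire of level $t$, an address, and $a\in[\ell]^{T-t}$. Define linear maps from level $t-1$ to level $t$ by

$$B_t[u,z,(a,i)]=\frac{w_i}2\sum_{e\text{ child of }u}g_{u,z}(e,(a,i))\,[e,z|_{L_e},a].$$

Let $B$ have columns $B_{(j,z)}=B_T\cdots B_1\sum_a[j,z,a]$. Each column has at most $q$ nonzero entries, of size at most $M^T$. Hence $\|B_c\|_2\le\Lambda$.

Put $s_t=\sum_{u,a}\phi_u(a)[u,\sigma_u,a]$, the sum being over level $t$. By (3.2), $B_ts_{t-1}=s_t$. Therefore, under $\mathbb P$,

$$B\mathbf 1_S=s_T,\qquad\Phi B\mathbf 1_S=\eta\sqrt{N_T}\,\gamma.\tag{3.3}$$

**The data.** For each observation, independently draw a uniform index $\iota\in[q]$, a uniform perfect matching of the sources, and a uniform sign $\xi(\cdot)$ for every socket. If $j'$ is the partner of $j$ in the matching, set

$$X_{(j,z)}=\operatorname{sign}(j'-j)\,\xi\big(\{j,j'\},h_{j,z}(j')\big)+\frac{(\Phi B)_{\iota,(j,z)}}{\Lambda K}.\tag{3.4}$$

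Add $q-m$ independent uniform signs as further covariates, indexed by a set $\mathcal D$. Thus $p=|\mathcal C|+q-m$.

Under $\mathbb P$ take $\beta^*=d\,\mathbf 1_{S\cup\mathcal D}$. The first terms in (3.4) cancel in pairs over $S$, so (3.3) gives

$$X^\top\beta^*=d\sum_{c\in\mathcal D}X_c+\nu\gamma_\iota.\tag{3.5}$$

Under both laws, $Y$ is logistic with the right side of (3.5) as its linear predictor. Under $\mathbb Q$, the uniform vector $\gamma$ is drawn independently of the records.

Let $\omega$ collect $\iota$, the matching, $\xi$, $X_{\mathcal D}$ and $Y$ over all $n$ observations. It has the same distribution under both laws. The data are a function of $\omega$ and the records, and can be sampled in time polynomial in $p$.

## 3.3 Assumptions

**(A1)** $\max_j|X_j|\le2$ almost surely.

**(A2)** The compatibility constant of order $q=|A_0|$ satisfies $\kappa\ge1/2$.

**(A3)** $|X^\top\beta^*|\le1$ almost surely.

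**(A4)** $p\to\infty$, $\log p\le q$ and $n\ge q^5$.

Conditions (A1) and (A2) are the design conditions of Choi [2019], with fixed constants. Condition (A3) keeps the logistic curvature away from zero, and (A4) makes the quadratic approximation of $\mathcal L$ accurate. Each restriction makes the lower bound stronger, since the hard models must satisfy all of them.

## 3.4 Theoretical properties

A statistic has *degree* at most $D_0$ if, for each value of the response vector, it is a polynomial of total degree at most $D_0$ in the $np$ covariate values. Its dependence on the responses is unrestricted.

**Theorem 1.** *Fix $\epsilon\in(0,1)$, take $T\ge\max(10,7/\epsilon)$, and put $D_0=(\log p)^{1+1/(6TG)}$. As $\theta\to\infty$, we have $\log p\le q^\epsilon$ and the following.*

*(a) Under $\mathbb P$, given the records and the hidden variables, the data are an i.i.d. sample from a logistic model. With probability $1-o(1)$ this model satisfies (A1)–(A4), and*

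$$\max_j|\mathbb EX_j^2-1|=o(1),\qquad\kappa\ge1-o(1),\qquad d^*\ge q^{1-\epsilon}\sqrt{\log p/n}.$$

*(b) Uniformly over statistics $f$ of degree at most $D_0$,*

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

*(c) For all statistics $(f_c)_{c\in\mathcal C}$ of degree at most $D_0$,*

$$\Big|\mathbb E_{\mathbb P}\sum_{c\in S}f_c\Big|\le p^{-1/3}\Big(\mathbb E_{\mathbb Q}\sum_{c\in\mathcal C}f_c^2\Big)^{1/2}.$$

*(d) Suppose that on every model as in (a), a polynomial time procedure returns, with probability at least $\pi_0$, a set of at most $q^2$ covariates containing $A_0$. Then a polynomial time test accepts with probability at least $\pi_0-o(1)$ under $\mathbb P$ and $o(1)$ under $\mathbb Q$.*

In (c), think of $f_c$ as the indicator that covariate $c$ is selected. To find one member of $S$ on average, a low-degree rule must select $p^{2/3}$ covariates on average from null data.

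Part (b) is evidence that the test in (d) does not exist. If it does not, then no efficient procedure computes the oracle estimator at $d^*\ge q^{1-\epsilon}\lambda_0$, or even screens down to $q^2$ covariates. We prove (b) and (c) in a stronger form, in which the polynomials see all the records and depend arbitrarily on $\omega$.

*Proof.* We use Lemmas 1–7 below. By Lemma 1, $\log_2p=(1+o(1))K/\theta$. Hence $\log p\le K=q^{1/(4T)}$.

**Part (a).** We have $d=q^{1-6/T}/\sqrt n\ge q^{1-7/T}\lambda_0$. Condition (A3) follows from (3.5), since $qd+\nu\to0$. By Lemma 4(i), the second term in (3.4) is uniformly $o(1)$. This gives (A1) and the second moments.

Each pair of sources is matched with probability $1/(m-1)$. The signs $\xi$ and $X_{\mathcal D}$ are centered and independent of $\iota$. Hence

$$\|\delta\|_\Sigma^2=\|U\delta_{\mathcal C}\|_2^2+\frac{\|\Phi B\delta_{\mathcal C}\|_2^2}{q\Lambda^2K^2}+\|\delta_{\mathcal D}\|_2^2.\tag{3.6}$$

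Let $\bar\delta$ be the mean of $\delta$ over $S$. For the vector $v$ of Lemma 4,

$$m\bar\delta=v^\top\delta_{\mathcal C}-v_S^\top(\delta_S-\bar\delta\mathbf 1)-v_F^\top\delta_F.$$

Also $\|\delta_S\|_1\le m|\bar\delta|+\|\delta_S-\bar\delta\mathbf 1\|_1$. Since $\ell^T\sqrt m=o(\sqrt q)$ and $\ell^T=o(\Delta)$, Lemmas 3(ii) and 4(ii) give

$$\|\delta_S\|_1\le o(\sqrt q)\|\delta\|_\Sigma+o(1)\|\delta\|_1.$$

Let $|J|\le q$. Bound $\delta_{J\cap F}$ by Lemma 3(i), and use $\|\delta_{J\cap\mathcal D}\|_1\le\sqrt{|J\cap\mathcal D|}\,\|\delta_{\mathcal D}\|_2$. By (3.6) and the Cauchy–Schwarz inequality,

$$\|\delta_J\|_1\le(1+o(1))\sqrt q\,\|\delta\|_\Sigma+o(1)\|\delta\|_1,$$

uniformly in $J$ and $\delta$. On the compatibility cone, $\|\delta\|_1\le4\|\delta_J\|_1$. Hence $\kappa\ge1-o(1)$.

**Part (b).** Given $\omega$, each covariate value is a polynomial of degree at most $\max(T+1,\log_2H)=O(\log q)$ in the record entries. Since $\theta\asymp K^{1/(5TG)}$, we have $D_0\log q=o(D)$. It therefore suffices to treat polynomials of degree $D$ in the records, with coefficients depending on $\omega$.

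Expand $f$ in the orthonormal basis for the records under $\mathbb Q$, which consists of products of signs and normalized Hermite polynomials. For a multi-index $\alpha$ on the entries of the true records, let $\chi_\alpha$ be the corresponding basis function. Put

$$\mu_\alpha=\mathbb E_{\mathbb P}[\chi_\alpha(\text{true records})\mid\omega],\qquad L(\alpha)=\bigcup_{u\text{ involved in }\alpha}L_u.$$

Given $\sigma$ and $\omega$, a basis function has mean zero if it involves a record that is not true. So a basis function with nonzero conditional mean given $\omega$ is specified by some $\alpha$ and an assignment of the key bits in $L(\alpha)$. That mean is $2^{-|L(\alpha)|}\mu_\alpha$, and there are $2^{|L(\alpha)|}$ assignments. By the Cauchy–Schwarz inequality,

$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\operatorname{Var}_{\mathbb Q}f\sum_{0<|\alpha|\le D}2^{-|L(\alpha)|}\,\mathbb E\mu_\alpha^2.\tag{3.7}$$

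Call $\alpha$ *spread* if it involves $\theta^G$ wires with pairwise disjoint sets of ancestors. In that case $|L(\alpha)|\ge K/2$ by Lemma 1. The true records have fewer than $q^3$ entries, and $\mu_\alpha^2\le2^D$ by (3.9) below. The spread terms therefore contribute at most

$$2^{-K/2}(2q^3)^D\le2^{-K/3}.$$

If $\alpha$ is not spread, take a maximal family of its wires with disjoint sets of ancestors. These ancestors number at most $G\theta^G=r$, and every wire of $\alpha$ descends from one of them. By Lemma 7,

$$\sum_{|\alpha|\le D,\ \alpha\text{ not spread}}\mathbb E\mu_\alpha^2\le e^{r^3}.\tag{3.8}$$

Every nonzero $\alpha$ has $|L(\alpha)|\ge K/r$. So the sum in (3.7) is at most $2^{-K/3}+2^{-K/r}e^{r^3}\to0$.

**Part (c).** Write $\sum_{c\in S}f_c=\sum_{j,z}I(\sigma_j=z)f_{(j,z)}$ and repeat the calculation. The squared ratio to be bounded is at most

$$\sum_{j\le m}\sum_{|\alpha|\le D}2^{-|L(\alpha)\cup L_j|}\,\mathbb E\mu_\alpha^2\le\sum_{j\le m}\big(2^{-K/3}+2^{-|L_j|}e^{r^3}\big)=p^{-1+o(1)}.$$

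**Part (d).** Run the procedure within its time bound. Accept if it returns a set $\hat A$ of size at most $q^2$ and the vectors $(\operatorname{sign}x_{ic})_{i\le n}$, $c\in\hat A\cap\mathcal C$, are linearly dependent.

By Lemma 4(i), with probability $1-o(1)$ under either law, $\operatorname{sign}X_c$ is the first term of (3.4). Under $\mathbb P$ these terms sum to zero over $S$, so the test accepts whenever the procedure succeeds.

Under $\mathbb Q$ their second moment matrix is $U^\top U$. By Lemma 3(i), $\|U\delta\|_2^2\ge\|\delta\|_1^2/(2q^2)$ for all $q^2$-sparse $\delta$. By Hoeffding's inequality, the empirical second moments differ from those in $U^\top U$ by $O(\lambda_0)=o(q^{-2})$, with probability $1-o(1)$. So every $q^2$ of the sign vectors are linearly independent, and the test rejects. □

**Lemma 1.** *Put each element of $[K]$ in each $L_j$ independently with probability $1/\theta$. With probability $1-o(1)$, for every choice of matchings:*

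1. *$|L_j|=(1+o(1))K/\theta$, uniformly over the sources;*
2. *$|L_u|\ge K/r$ for every wire;*
3. *the sets $L_u$ of any $\theta^G$ wires with disjoint sets of ancestors cover at least $K/2$ elements.*

*Proof.* An element lies in an intersection of at most $G$ sets with probability at least $\theta^{-G}\ge2/r$. It lies in one of $\theta^G$ such intersections, over disjoint sets of sources, with probability at least $1-1/e$. Different elements are independent. By Chernoff's bound, each required inequality fails with probability at most $e^{-\sqrt K}$. There are $O((m+1)^r)$ inequalities. □

**Lemma 2.** *The gate satisfies $f_{-s}(-x,-x')=f_s(x,x')$. Both of its marginal densities equal $1+sb(x)$, where under the uniform law*

$$\mathbb Eb=0,\qquad\mathbb E|b|=1/M,\qquad\mathbb Eb^2\le\ell/M^2.$$

*In particular, each coordinate of $x$ and $x'$ has mean at most $1/M$ in absolute value under $f_s$.*

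*Proof.* The symmetry of $f_s$ and the equality of its marginals follow from the symmetry of $\rho$. Under the uniform law, $t=w^\top x$ has probability $\{\rho(t-1)+\rho(t+1)\}/2$. Under $f_s$ it has probability $\rho(t-s)$. Hence

$$b=\frac{\rho(t-1)-\rho(t+1)}{\rho(t-1)+\rho(t+1)}.$$

The numerator is $\pm M^{-2}$ at each of the $2M$ possible values of $t$. This gives $\mathbb E|b|=1/M$ and $\mathbb Eb^2=M^{-2}\sum_{i\le M}(2i-1)^{-1}\le\ell/M^2$. □

**Lemma 3.** *With probability $1-o(1)$, the following hold for all $\delta\in\mathbb R^{\mathcal C}$.*

*(i) Under either law, for all $J\subseteq F$ with $|J|\le q^2$,*

$$\|\delta_J\|_1\le\sqrt{|J|}\,\|U\delta\|_2+4\|\delta_F\|_1/\Delta.$$

*(ii) Under $\mathbb P$,*

$$\|\delta_S-\bar\delta\mathbf 1\|_1\le2\sqrt m\,\|U\delta\|_2+2\|\delta_F\|_1/\Delta.$$

*Proof.* Put $m'=m-1$, and call the sockets used by $S$ planted. Take $k\le2q^2$ columns of $F$ and reveal their $m'k$ sockets one at a time. Each is planted or repeats an earlier one with conditional probability at most $(k+1)/H\le3q^{-3}$. The probability of at least $m'k/\Delta$ such events is at most $(3e\Delta q^{-3})^{m'k/\Delta}\le p^{-2k}$. By a union bound we may assume that, for all $k\le2q^2$, any $k$ columns of $F$ use at least $(1-1/\Delta)m'k$ distinct unplanted sockets.

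(i) Let $k=|J|\ge1$. Order $F$ by decreasing $|\delta_c|$ and cut it into blocks $J_0,J_1,\dots$ of size $k$, the last possibly smaller. Let $\Omega$ be the set of unplanted sockets of $J_0$.

In any initial segment of $J_0$, at most a fraction $1/\Delta$ of the socket uses are planted or repeated. By summation by parts, these uses have total weight at most $m'\|\delta_{J_0}\|_1/\Delta$, where a use by $c$ has weight $|\delta_c|$. Hence

$$\sqrt{m'}\,\|(U\delta_{J_0})_\Omega\|_1\ge(1-2/\Delta)\,m'\|\delta_{J_0}\|_1.$$

For $i\ge1$, expansion of $J_0\cup J_i$ shows that $J_i$ uses sockets of $\Omega$ at most $2m'k/\Delta$ times. Its entries are at most $\|\delta_{J_{i-1}}\|_1/k$ in size. The columns of $S$ do not meet $\Omega$. Therefore

$$\sqrt{m'}\,\|(U\delta)_\Omega\|_1\ge m'\|\delta_{J_0}\|_1-4m'\|\delta_F\|_1/\Delta.$$

Now use $|\Omega|\le m'k$ and $\|\delta_J\|_1\le\|\delta_{J_0}\|_1$.

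(ii) Write $\delta_j$ for $\delta_{(j,\sigma_j)}$. At the planted socket of a pair $j<j'$, the vector $\sqrt{m'}\,U\delta$ equals $\delta_j-\delta_{j'}$ plus contributions from $F$. Each column of $F$ uses at most $m'/\Delta$ planted sockets. So

$$\sum_{j<j'}|\delta_j-\delta_{j'}|\le m^{3/2}\|U\delta\|_2+m\|\delta_F\|_1/\Delta.$$

The left side is at least $(m/2)\|\delta_S-\bar\delta\mathbf 1\|_1$. □

Lemma 3 controls every direction except $\mathbf 1_S$. The next lemma handles that direction.

**Lemma 4.** *With probability $1-o(1)$:*

*(i) under either law, $\max_{i,c}|(\Phi B)_{ic}|=O(\Lambda\sqrt K)$;*

*(ii) under $\mathbb P$, there is $v\in\mathbb R^{\mathcal C}$ such that, for all $\delta$,*

$$v^\top\mathbf 1_S=m,\quad\|v_S\|_\infty=O(\ell^T),\quad\|v_F\|_\infty=o(1),\quad|v^\top\delta_{\mathcal C}|\le o(\sqrt q)\|\delta\|_\Sigma.$$

*Proof.* Let $\hat s=s_T/\sqrt{N_T}$. Under $\mathbb P$ we can write

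$$\Phi=\Phi^0(I-\hat s\hat s^\top)+\eta\gamma\hat s^\top,$$

with $\Phi^0$ an independent standard Gaussian matrix. Part (i) follows from $\|B_c\|_2\le\Lambda$, the bound $\log(pq)\le K$, and Gaussian tails.

For (ii), put $I(u,z,a)=\langle s_T,B_T\cdots B_{t+1}[u,z,a]\rangle$ for $u$ of level $t$. Let $I_t$ be the largest absolute value at that level. Then $I_T=1$, and

$$I(u,z,(a,i))=\frac{w_i}2\sum_{e\text{ child of }u}g_{u,z}(e,(a,i))\,I(e,z|_{L_e},a).$$

Condition on $\sigma$, on $\phi$, and on the signs in the records above level $t$. The $\Delta$ signs in the sum are independent. Their means are zero if $z\ne\sigma_u$, and otherwise at most $1/M$ in size by Lemma 2. By Hoeffding's inequality, with probability at least $1-2e^{-2K}$,

$$|I(u,z,(a,i))|\le I_{t+1}\big\{\tfrac12\Delta\,\mathbf 1_{\{z=\sigma_u\}}+M\sqrt{\Delta K}\big\}.$$

There are at most $q^32^K$ such inequalities, so all hold with probability $1-o(1)$. Since $M\sqrt{\Delta K}=\Delta^{7/8+o(1)}$, we get $I_t\le\Delta^{T-t}$. Summing over $a$ at level $0$ gives

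$$|\langle s_T,B_c\rangle|\le\ell^Tq\quad(c\in S),\qquad|\langle s_T,B_c\rangle|\le q\Delta^{-1/8+o(1)}\quad(c\in F).$$

We may assume $\|\gamma\|_2^2\ge q/4$. Define

$$v=\frac{m\,B^\top\Phi^\top\gamma}{\eta\sqrt{N_T}\,\|\gamma\|_2^2}.$$

By (3.3), $v^\top\mathbf 1_S=m$. Each $v_c$ is $(G/q)\langle s_T,B_c\rangle$ plus a conditionally centered Gaussian variable. The standard deviation of that variable is at most

$$\frac{m\Lambda}{\eta\sqrt{N_T}\,\|\gamma\|_2}\le\frac{2G}{\sqrt\Delta}.$$

So with probability $1-o(1)$ all the Gaussian terms are $O(\sqrt{K/\Delta})=o(1)$. Finally, (3.6) gives

$$|v^\top\delta_{\mathcal C}|\le\frac{2G}{\Lambda\sqrt\Delta}\|\Phi B\delta_{\mathcal C}\|_2\le2G\Delta^{-1/4}\sqrt q\,\|\delta\|_\Sigma.\qquad\square$$

It remains to prove (3.8). We first show that the responses carry little information about $\gamma$.

**Lemma 5.** *Given $\omega$, the coordinates of $\gamma$ are independent. Put $\bar\gamma_i=\mathbb E(\gamma_i\mid\omega)$ and $V=\sum_i\bar\gamma_i^2$. Then $V\le q$, and $\mathbb Ee^{sV}\le\exp(2sn\nu^2)$ for $0\le s\le1$.*

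*Proof.* Condition on all of $\omega$ except the responses. Let $n_i$ be the number of observations with $\iota=i$. By (3.5), the pairs formed by $\gamma_i$ and these $n_i$ responses are independent over $i$.

By Pinsker's inequality, $\bar\gamma_i^2$ is at most twice the Kullback–Leibler divergence of the posterior of $\gamma_i$ from its prior. The mean of this divergence is the mutual information. That is at most the mean divergence of the response law given $\gamma_i$ from the response law at $\gamma_i=0$.

Shifting a logistic predictor by $t$ costs divergence at most $t^2/2$. Hence $\mathbb E\bar\gamma_i^2\le n_i\nu^2$. Now use independence and the bound $e^{sx}\le1+2sx$ on $[0,1]$. □

For a set $\mathcal R$ of $r$ sources, let $\mathcal W$ consist of $\mathcal R$ and all its descendants. Call $e\in\mathcal W$ *double* if both its parents $u,v$ lie in $\mathcal W$. The triples $\{u,v,e\}$ of the double wires form a hypergraph on $\mathcal W$.

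**Lemma 6.** *Choose the matchings independently and uniformly. With probability $1-o(1)$, for every $\mathcal R$, this hypergraph becomes acyclic after at most $Gr^2$ triples are removed.*

*Proof.* Fix $\mathcal R$ and treat the types from the bottom up. Consider a type of level $t$. Suppose that the components formed below it, which we call old, have at most $s\le\sqrt\Delta$ wires each. An old component has at most $s\Delta$ slots in the current matching, and $\mathcal W$ has at most $r\Delta^t$. Any $k\le N_t/2$ prescribed disjoint pairs of slots are all matched with probability at most $(2/N_t)^k$.

If more than $r^2$ old components merge, then some $r^2+1$ of them are joined in a tree. Choose a starting component, one of at most $4^{r^2}$ rooted tree shapes, and the two slots of each edge. The probability of such a tree is at most

$$N_t\big(4\cdot s\Delta\cdot r\Delta^t\cdot2/N_t\big)^{r^2}\le N_t\Delta^{-r^2}.$$

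Next reveal, one at a time, the partners of the slots of $\mathcal W$ on one side. While no component contains more than $r^2$ old ones, a step closes a cycle with conditional probability at most $2r^2s\Delta/N_t$. So $r^2$ cycles are closed during this period with probability at most $(2r^3s/\Delta^2)^{r^2}\le\Delta^{-r^2}$.

Outside these events, the new components have at most $3r^2s$ wires. Since $(3r^2)^T\le\sqrt\Delta$, the induction continues to the top. Remove the triples that closed cycles, and take a union bound over fewer than $G$ types and at most $m^r\le\Delta^{4r}$ sets $\mathcal R$. □

**Lemma 7.** *Let $Z(\mathcal R)$ be the sum of $\mathbb E\mu_\alpha^2$ over all $\alpha$ with $|\alpha|\le D$ that involve only wires of $\mathcal W$. For independent uniform matchings, $\sum_{\mathcal R}Z(\mathcal R)\le e^{r^3}$ with probability $1-o(1)$.*

*Proof.* **Step 1: two copies of the hidden signs.** Enlarge the sum to all $\alpha$ on $\mathcal W$ whose degree in each row of $\Phi^*$ is at most $D$. Write $\mu_\alpha^2$ as an average over two independent copies $\phi,\phi'$, and put $\psi=\phi\phi'$ entrywise. Given $\phi$ and $\omega$, the socket pairs, the gates and the rows of $\Phi^*$ are independent. So the sum over $\alpha$ factorizes. For the discrete factors, Parseval's identity turns it into an inner product of densities.

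*Sockets.* Each pair of sources in $\mathcal R$ contributes $H$, and every other pair contributes $1$.

*Gates.* Put $\tilde b(y)=\mathbb E_x[b(x)b(xy)]$. By Lemma 2, $\tilde b$ has mean zero and $|\tilde b|\le\ell/M^2$. A wire $e$ with exactly one parent $u$ in $\mathcal W$ contributes

$$k_e=\prod_a\{1+\psi_e(a)\,\tilde b(\psi_u(a,\cdot))\}=:1+\mathcal A(\psi_u,\psi_e).$$

The *weak factor* $\mathcal A$ has mean zero in each argument, and

$$|\mathcal A|\le\vartheta:=2\ell^T/M^2,\qquad2\vartheta\sqrt\Delta\le1.$$

By the symmetry in Lemma 2, a double wire contributes

$$k_e=\prod_a\mathbb E_{x,x'}\big[f_1(x,x')\,f_{\psi_e(a)}\big(x\psi_u(a,\cdot),\,x'\psi_v(a,\cdot)\big)\big]\in[0,4^{\ell^T}].$$

Averaging this over $\psi_v$ gives $1+\mathcal A(\psi_u,\psi_e)$, and likewise with $u$ and $v$ exchanged. Hence

$$k_e=1+\mathcal A(\psi_u,\psi_e)+\mathcal A(\psi_v,\psi_e)+\mathcal B(\psi_u,\psi_v,\psi_e).$$

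The *strong factor* $\mathcal B$ has mean zero in $\psi_u$ and mean zero in $\psi_v$. It satisfies $|\mathcal B|\le k_e+3\le\Gamma:=4^{\ell^T}+3$. Given any one argument, $k_e$ has mean $1$, so $|\mathcal B|$ has mean at most $4$.

*Gaussian rows.* Let $\mathsf h_j$ be the normalized Hermite polynomials. They satisfy $|\mathsf h_j(x)|\le e^{x^2/4}$ [Indritz, 1961]. Let $\mathbf g$ be a standard Gaussian vector and $\mathbf u$ a unit vector. Comparing coefficients in

$$\mathbb E\big[e^{\mathbf t^\top\mathbf g-\|\mathbf t\|^2/2}\mid\mathbf u^\top\mathbf g=x\big]=e^{x\mathbf t^\top\mathbf u-(\mathbf t^\top\mathbf u)^2/2}$$

gives

$$\mathbb E[\chi_\alpha(\mathbf g)\mid\mathbf u^\top\mathbf g=x]=\sqrt{|\alpha|!/\alpha!}\ \mathbf u^\alpha\,\mathsf h_{|\alpha|}(x).\tag{3.9}$$

For $|x|\le1$, this is at most $\sqrt2$ in absolute value.

Let $\mathcal W_T$ be the top level of $\mathcal W$, and put $R=N_T^{-1}\sum_{e\in\mathcal W_T}\psi_e$. By (3.9) and the multinomial theorem, row $i$ contributes

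$$\sum_{j\le D}\big(\mathbb E[\mathsf h_j(\eta\gamma_i)\mid\omega]\big)^2R^j.$$

Its absolute value is at most $1+\eta^2\bar\gamma_i^2R+2DR^2$.

Let $\zeta_0,\dots,\zeta_T$ be independent standard Gaussian variables. The product over the rows is at most

$$e^{\eta^2VR+2DqR^2}=\mathbb E_{\zeta_0}\prod_{e\in\mathcal W_T}\cosh(h)\,(1+\psi_e\tanh h),\qquad h=\frac{\eta^2V+2\sqrt{Dq}\,\zeta_0}{N_T}.$$

By (3.1),

$$\sqrt q\,|h|\le\Delta^2V/q+|\zeta_0|/\Delta.\tag{3.10}$$

All factors are now nonnegative. At the sources $\psi_j\equiv1$, and we may replace these values by uniform signs at the cost of a factor $2^{r\ell^T}$. Since $|\mathcal W_T|\le rq$,

$$Z(\mathcal R)\le H^{r^2}2^{r\ell^T}\,\mathbb E_{\omega,\zeta_0}\big[e^{rqh^2/2}Z_1(h)\big],\tag{3.11}$$

where, with all $\psi_u$ independent and uniform,

$$Z_1(h)=\mathbb E_\psi\prod_{e\in\mathcal W\setminus\mathcal R}k_e\prod_{e\in\mathcal W_T}(1+\psi_e\tanh h).$$

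**Step 2: expansion.** Multiply out $Z_1(h)$. At each wire of $\mathcal W\setminus\mathcal R$, a term chooses $1$, a weak factor or a strong factor. At each top wire it also chooses $1$ or the *field* $\psi_e\tanh h$.

A weak factor *uses* the slot of one parent, and a strong factor uses the slots of both. Give each top wire one extra slot, which is used when its field is chosen. By the mean zero properties, a term vanishes in either of the following cases:

- a wire with a weak factor has none of its own slots used;
- a source, or a wire with factor $1$, has exactly one of its own slots used.

In any other term, bound each weak factor by $\vartheta$ and each field by $\bar h=\min(|h|,1)$. On the event of Lemma 6, bound the strong factors of the removed triples by $\Gamma$. The remaining triples can be ordered so that each meets the earlier ones in at most one wire. Integrating in reverse order gives at most $4$ for each. So the term is at most

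$$\Gamma^{Gr^2}\,\vartheta^{\#\text{weak}}\,4^{\#\text{strong}}\,\bar h^{\#\text{fields}}.\tag{3.12}$$

Let $\Xi(h)$ be the sum of (3.12) over these terms, without the factor $\Gamma^{Gr^2}$. It is defined for every choice of matchings.

**Step 3: averaging over the matchings.** Take one complete $\Delta$-ary tree of depth $T$ for each source in $\mathcal R$. Give each vertex of depth $T$ one extra outgoing edge. Following the slots maps this forest onto $\mathcal W$.

Given a term, choose a representative vertex for each wire, level by level. For a wire with a weak factor, follow the used slot from the representative of its owner. For any other wire, follow the slot of its first parent in $\mathcal W$. At each representative, mark the outgoing edges of the used slots as weak, strong or field. Pair the two strong edges that come from the same strong factor.

The marking determines the term. It is *admissible*, meaning that:

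- a vertex with a weak incoming edge has a marked outgoing edge;
- a vertex with no marked incoming edge does not have exactly one marked outgoing edge.

Vertices that are not representatives satisfy both rules, because they have no marked outgoing edge and no weak incoming edge.

Fix a marking and a pairing, with $j_t$ pairs entering depth $t$. They can arise from a term only if the strong edges map to distinct slots and the paired slots are matched. Reveal the matchings level by level. Since $j_t\le r\Delta^t\le N_t/2$, this event has probability at most $\prod_t(2/N_t)^{j_t}$.

The number of pairings of $2j$ edges is $\mathbb E\zeta_t^{2j}$. Hence the mean of $\Xi(h)$ over the matchings is at most the $\zeta$-average of the total weight of all admissible markings. Here a weak edge has weight $\vartheta$, a field edge has weight $\bar h$, and a strong edge entering depth $t$ has weight $\sqrt{8/N_t}\,|\zeta_t|$.

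**Step 4: a recursion on the forest.** Let $z_t$ be the total weight below a vertex of depth $t$ that has no marked incoming edge. Let $x_tz_t$ be the total weight of a marked edge entering depth $t$, together with the tree below it. Put

$$y_T=\bar h,\quad P_T=1+\bar h,\qquad y_t=\Delta x_{t+1},\quad P_t=(1+x_{t+1})^\Delta\quad(t<T).$$

The two rules give $z_T=1$ and

$$z_t=z_{t+1}^\Delta(P_t-y_t),\qquad x_t=\frac{\vartheta(P_t-1)+\sqrt{8/N_t}\,|\zeta_t|\,P_t}{P_t-y_t}.$$

We have $\max(1+y_t,2y_t)\le P_t\le e^{y_t}$. For $t<T$ the lower bound follows from $P_t\ge1+y_t+y_t^2/4$, and for $t=T$ from $\bar h\le1$. Hence $P_t/(P_t-y_t)\le2$. Treating $y_t\le1$ and $y_t\ge1$ separately, we also get $(P_t-1)/(P_t-y_t)\le2y_t$. Since $2\vartheta\sqrt\Delta\le1$,

$$\Delta^{(t-1)/2}y_{t-1}\le\Delta^{t/2}y_t+6|\zeta_t|/\Delta.$$

Using $e^y-y\le e^{y^2}$, the total weight satisfies

$$z_0^r\le\exp\Big(r\sum_{t<T}\Delta^ty_t^2\Big)\le\exp\Big\{Tr\Big(\sqrt q\,|h|+\frac6\Delta\sum_{t=1}^T|\zeta_t|\Big)^2\Big\}.$$

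By (3.10), the bound $V\le q$, Lemma 5 and (3.1),

$$\mathbb E\big[e^{rqh^2/2}\,\Xi(h)\big]\le\mathbb E\exp\Big\{Cr\Big(\frac{\Delta^4V}q+\frac{\|\zeta\|_2^2}{\Delta^2}\Big)\Big\}=1+o(1).$$

Finally, $m^rH^{r^2}2^{r\ell^T}\Gamma^{Gr^2}=e^{o(r^3)}$. By (3.11), the mean of $\sum_{\mathcal R}Z(\mathcal R)$, restricted to the event of Lemma 6, is at most $e^{o(r^3)}$. Markov's inequality completes the proof. □

For comparison with Theorem 1, we prove the two upper bounds under the same assumptions. The first is a version of the main theorem of Choi [2019].

**Proposition 1.** *Assume (A1)–(A4). There are constants $C,C_1,C_2$ such that the following hold with probability tending to one.*

*(i) If $d^*\ge Cq\lambda_0$, the calibrated CCCP with $\tau\lambda=C_1\lambda_0$ and $\lambda=C_2q\lambda_0$ returns $\hat\beta^{(o)}$.*

*(ii) If $d^*\ge C\sqrt q\,\lambda_0$, the minimizer of $\mathcal L$ over $q$-sparse vectors is $\hat\beta^{(o)}$.*

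*Proof.* Let $\mathbf g$ and $\mathbf H$ be the gradient and Hessian of $\mathcal L$ at $\beta^*$. By Hoeffding's inequality we may assume that $\|\mathbf g\|_\infty\le C_1\lambda_0/2$, and that all empirical second moments are within $O(\lambda_0)$ of their means. By (A4), $q^2\lambda_0\le1$.

Let $\mathcal K$ be the union of the compatibility cones. It contains all $2q$-sparse vectors. By (A2) and (A3),

$$u^\top\mathbf Hu\gtrsim\|u\|_1^2/q\qquad(u\in\mathcal K).\tag{3.13}$$

The third derivative of the logistic loss is bounded in size by the second [Bach, 2010]. So for $\|u\|_1\le1$,

$$\mathcal L(\beta^*+u)-\mathcal L(\beta^*)=\mathbf g^\top u+\tfrac12e^{t}\,u^\top\mathbf Hu\quad\text{for some }|t|\le2\|u\|_1.\tag{3.14}$$

By convexity along rays, every $u\in\mathcal K$ with $\mathcal L(\beta^*+u)-\mathcal L(\beta^*)\le C_1\lambda_0\|u\|_1$ has $\|u\|_1=O(q\lambda_0)$. This applies to the LASSO error, which lies in $\mathcal K$ by the gradient bound. It also applies to $\beta-\beta^*$ for every $q$-sparse $\beta$ with $\mathcal L(\beta)\le\mathcal L(\beta^*)$. In particular $\hat\beta^{(o)}$ exists, and it is unique by (3.13).

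(i) For large $C_2$, the vectors $\tilde\beta-\beta^*$, $\hat\beta^{(o)}-\beta^*$ and $\nabla\mathcal L(\hat\beta^{(o)})$ all have sup-norm at most $\lambda/3$. If $d^*\ge(a+1)\lambda$, then $\hat\beta^{(o)}$ satisfies the KKT conditions of the second step, with strict inequality off $A_0$. It is therefore the unique minimizer.

(ii) Let $\beta^*+\hat u$ be a minimizer. Suppose it misses $k\ge1$ members of $A_0$. Then the set $A$ of its false selections has $|A|\le k$.

Let $u^o$ minimize $\bar{\mathcal L}(u)=\mathbf g^\top u+u^\top\mathbf Hu/2$ over vectors supported on $A_0$. Both $\hat u$ and $u^o$ satisfy $\|u\|_1=O(q\lambda_0)$ and $u^\top\mathbf Hu=O(q\lambda_0^2)$. By (3.14),

$$\bar{\mathcal L}(\hat u)-\bar{\mathcal L}(u^o)\le O(q^2\lambda_0^3)=O(\lambda_0^2).$$

Write $\mathbf H=\mathbf Z^\top\mathbf Z$ and $\mathbf g=-\mathbf Z^\top\mathbf e$, where $\mathbf Z$ is the weighted design. Given the design, the entries of $\mathbf e$ are independent, centered and $O(n^{-1/2})$. Let $\Pi_A$ project onto the span of the columns of $\mathbf Z$ in $A$. With $\delta=\hat u-u^o$, the difference above equals

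$$\tfrac12\|\mathbf Z\delta\|_2^2-\mathbf e^\top(\Pi_{A_0\cup A}-\Pi_{A_0})\mathbf Z\delta.$$

The difference of projections is a projection of rank at most $|A|$. A net and a union bound give $\|(\Pi_{A_0\cup A}-\Pi_{A_0})\mathbf e\|_2=O(\sqrt{|A|}\,\lambda_0)$ for all $A$ simultaneously. Hence $\|\mathbf Z\delta\|_2=O(\sqrt k\,\lambda_0)$, and $\|\delta\|_1=O(\sqrt{qk}\,\lambda_0)$ by (3.13).

Also by (3.13), the diagonal entries of $\mathbf H_{A_0A_0}^{-1}$ are $O(q)$. Hoeffding's inequality then gives $\|u^o\|_\infty=O(\sqrt q\,\lambda_0)$. Summing over the missed coordinates yields $kd^*=O(k\sqrt q\,\lambda_0)$, which is impossible for large $C$. □

The law of the response enters Theorem 1 only through the divergence bound in Lemma 5. That bound also holds for $Y=X^\top\beta^*+N(0,1)$. Theorem 1 therefore holds for the linear model, and it limits low-degree procedures based on the squared loss, the Huber loss or any other loss.

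# Chapter 4. Conclusion

Under the compatibility condition, two convex programs recover the oracle estimator at signal strength $q\sqrt{\log p/n}$. We have shown that low-degree methods cannot lower the exponent of $q$, although exhaustive search can at least halve it. The gap appears with bounded covariates, a bounded linear predictor and a compatibility constant of at least $1-o(1)$. Thus the multi-stage guarantees known under eigenvalue conditions do not extend to compatibility within this class of methods.

Three questions remain open. The first is whether the hardness of our testing problem follows from a standard assumption such as planted clique. The second is whether the factor $q^\epsilon$ can be replaced by a power of a logarithm. The third is whether the same exponent holds when $p$ is polynomial in $n$, since our construction takes $\log p$ to be a small power of $n$.
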